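# Admissible parameter sequences for the nested primal–dual iterated Tikhonov method and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

On general convex problems, the nested primal–dual iterated Tikhonov method and ADMM are known to converge when their parameters $\nu_n$ have bounded variation and a positive limit. We study how far this requirement can be relaxed, for the nested method with unit steplength and no extrapolation. A sequence is called admissible if the primal iterates converge weakly to a solution on every convex problem in Hilbert space that has a saddle point and satisfies a mild domain qualification. We prove that a monotone sequence is admissible if and only if $\inf\nu_n>0$ and $\sum 1/\nu_n=\infty$. If each value may be held for an arbitrary number of iterations, the exact requirement, besides divergence of this series, is that the total decrease of $\log\nu_n$ be finite. A prescribed sequence may even oscillate forever: period $T$ is admissible with relative amplitude $c/T$, and so are square summable perturbations. The order $1/T$ and the corresponding decay exponent $1/2$ are sharp. Convergence of the parameters is not enough, since the iterates can be unbounded with $\nu_n\to1$ on a smooth problem with one unknown. These results also hold for ADMM when the linear operator is bounded below. Finally, for finite-dimensional problems with a Lipschitz regularizer and a strongly convex data term, and for slowly or rarely varying parameters, the nested method always converges if and only if $\sum\min\{\nu_n,1/\nu_n\}=\infty$.

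**Keywords** Primal–dual methods · Nonstationary iterated Tikhonov · ADMM · Variable penalty · Image deblurring

## 1 Introduction

This paper is concerned with the problem

$$\operatorname*{argmin}_{u\in X}\;F(u)\equiv f(u)+h(Wu),\tag{1}$$

where $X,Y$ are real Hilbert spaces, $W:X\to Y$ is bounded and linear, and $f,h$ are proper, convex and lower semicontinuous. The leading example is Total Variation deblurring, where $f(u)=\frac12\|Au-b\|^2$ and $W$ is the discrete gradient.

For least squares with $h=0$, a classical solver is the nonstationary iterated Tikhonov method
$$u_{n+1}=u_n-(A^*A+\nu_nI)^{-1}A^*(Au_n-b).$$
Its parameters are completely understood. The method converges on every solvable problem exactly when

$$\sum_{n=0}^\infty\frac1{\nu_n}=\infty,\tag{2}$$

a criterion due to Brill and Schock [2]; see also [3, 4]. No bound, monotonicity or regularity is needed.

Aleotti, Bonettini, Donatelli, Prato and Rebegoldi [1] extended this iteration to $h\neq0$. They combine it with a fixed number of warm-started dual steps, as in [5, 6]. Since a good constant parameter is hard to guess, they propose a decreasing sequence with a positive floor and an increasing sequence with a ceiling. When $A$ has a kernel, the hypotheses of their convergence theorem amount to

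$$\sum_{n=0}^\infty\Big|\log\frac{\nu_{n+1}}{\nu_n}\Big|<\infty.\tag{3}$$

The same condition underlies the theory of ADMM and Douglas–Rachford splitting with a varying penalty [7–9], and the variable metric framework of [10]. It makes the method a summable perturbation of a stationary one. The gap between (2) and (3) is large, and it is natural to ask what the true counterpart of (2) is for a primal–dual method.

**Contribution.** We consider the method of [1] with unit steplength, no extrapolation, and any fixed number of inner steps. A sequence is *admissible* if the primal iterates converge weakly to a solution on every problem satisfying Assumption 1 below. Theorem 1 gives a sufficient condition that allows both unbounded growth and persistent oscillation. Together with matching counterexamples, it yields the following results.

- A monotone sequence is admissible if and only if $\inf\nu_n>0$ and (2) holds. In Hilbert space the floor is necessary, while the ceiling is not (Theorem 2(i)).
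- If the values of the parameter are prescribed and their holding times are arbitrary subject to (2), exactly one half of (3) is needed: the decreases must be summable (Theorem 2(ii)).
- Periodic sequences of period $T$ are admissible up to a relative amplitude of order $1/T$, and this order is sharp. All sequences $1+O(n^{-a})$ are admissible if $a>1/2$, but not if $a<1/2$ (Theorem 3).
- The iterates can be unbounded with $\nu_n\to1$ on a smooth, strictly convex problem with one unknown (Theorem 4).
- All of this also holds for ADMM when $W$ is bounded below (Theorem 5).

For finite-dimensional coercive problems with Lipschitz $h$, such as Total Variation deblurring, slowly or rarely varying parameters need no summability at all. If they are bounded below, or if $f$ is strongly convex, the iterates approach the solution set whenever $\sum\min\{\nu_n,1/\nu_n\}=\infty$ (Theorem 6).

The positive results rest on one observation. The primal and dual errors exchange energy through a single number, the value of the Lagrangian, and its increments are *quadratic* in the steps of the method. Summation by parts then cancels the effect of oscillating parameters.

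**Related work.** The closest result on unbounded parameters is due to Lin, Chen and Ma [11]. For robust principal component analysis with a nondecreasing penalty, they show that (2) is sufficient and in general necessary. This was extended in [12] to functions with bounded subdifferentials. The energy in (7) below is the one used there. Growing parameters are also covered under strong convexity [13], and for bounded dual sets through $\varepsilon$-subgradients [14], an idea that we reuse in Sect. 5. Theorem 1 needs none of these hypotheses.

Square summable relative errors were introduced for the proximal point method in [15]. Our counterexamples combine the familiar rotation of splitting methods on pairs of subspaces [16] with parametric resonance [17]. Recent work gives sharp conditions for variable relaxation at fixed steplengths [18], and treats variable steplengths with a fixed primal–dual ratio [19]. Here it is that ratio which varies. We know of no earlier convergence result for general convex problems with persistently oscillating parameters, nor of a divergent example with convergent parameters.

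**Paper organization.** Section 2 fixes the setting. Section 3 states the method and proves the sufficient condition. Section 4 contains the converse results and the extension to ADMM. Section 5 treats image deblurring, and Sect. 6 lists what remains open.

## 2 Preliminaries

We write $t_+=\max\{t,0\}$. The convex conjugate of $h$ is $h^*$, the adjoint of $W$ is $W^*$, and $\operatorname{prox}_\psi(a)=\operatorname{argmin}_x\psi(x)+\frac12\|x-a\|^2$.

### 2.1 Basic results

We use two standard facts.

**Lemma 1** *If $\psi$ is $\gamma$-strongly convex with minimizer $x^+$, then $\psi(x^+)+\frac\gamma2\|x-x^+\|^2\le\psi(x)$ for all $x$.*

**Lemma 2** [20] *Let $a_n,b_n,\eta_n,\eta_n'\ge0$ satisfy $a_{n+1}\le(1+\eta_n)a_n-b_n+\eta'_n$, with $\sum(\eta_n+\eta_n')<\infty$. Then $\{a_n\}$ converges and $\sum b_n<\infty$.*

### 2.2 Problem formulation

On $\operatorname{dom}f\times\operatorname{dom}h^*$ define
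$$\mathcal L(u,v)=f(u)+\langle Wu,v\rangle-h^*(v).$$

**Assumption 1**

(i) $\mathcal L$ has a saddle point $(\hat u,\hat v)$.

(ii) $\operatorname{dom}F$ is dense in $\overline{\operatorname{dom}f}\cap W^{-1}(\overline{\operatorname{dom}h})$.

Item (ii) holds if $h$ is finite, or if both domains are closed. Both items hold in the setting of [1], where the spaces are finite-dimensional, a solution exists, $f$ is finite, and the range of $W$ meets the relative interior of $\operatorname{dom}h$.

We denote by $S$ the solution set of (1) and by $F^*$ the optimal value. Recall that $\mathcal L(u,v)\le F(u)$ and $\mathcal L(u,\hat v)\ge F^*$.

## 3 The nonstationary method

### 3.1 The algorithm

Fix the number $K\ge1$ of inner steps and $\epsilon\in(0,1)$, and set $\omega=\sqrt{\epsilon K}$. The dual steplength in [1, Sect. 4.1] is $\epsilon\nu_n/\|W\|^2$. Replacing $(W,h)$ by $(tW,h(\cdot/t))$ only rescales the dual iterates, so we may arrange that this steplength is $\nu_n/K$. We do so, and allow any $W$ with $\|W\|\le\omega$.

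**Algorithm 1** Choose $u_0\in X$, $v_0\in Y$ and $\nu_n>0$. For $n=0,1,\dots$, set $v_n^0=v_n$ and compute

$$\begin{aligned}
u_n^k&=\operatorname{prox}_{f/\nu_n}\big(u_n-W^*v_n^k/\nu_n\big),&&k=0,\dots,K,\\
v_n^{k+1}&=\operatorname{prox}_{(\nu_n/K)h^*}\big(v_n^k+(\nu_n/K)Wu_n^k\big),&&k=0,\dots,K-1,\\
u_{n+1}&=\frac1K\sum_{k=1}^Ku_n^k,\qquad v_{n+1}=v_n^K.
\end{aligned}$$

For least squares, the first line reads $u_n^k=u_n-(A^*A+\nu_nI)^{-1}(\nabla f(u_n)+W^*v_n^k)$. This is the method NPDIT of [1] with $\alpha_n=1$ and $\gamma_n=0$.

**Definition 1** The sequence $\{\nu_n\}$ is *admissible* if $\{u_n\}$ converges weakly to a point of $S$ for every starting point and every problem that satisfies Assumption 1 and $\|W\|\le\omega$.

We introduce the averages

$$\tilde u_n=\frac1K\sum_{k=0}^{K-1}u_n^k,\qquad \tilde v_n=\frac1K\sum_{k=1}^{K}v_n^k,\qquad \ell_n=\frac1K\sum_{k=0}^{K-1}\mathcal L(u_n^k,v_n^{k+1}),$$

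and measure the size of an iteration by

$$p_n=\frac1K\sum_{k=0}^{K-1}\|u_n^k-u_n\|^2,\qquad q_n=\frac1{\nu_n^2}\sum_{k=0}^{K-1}\|v_n^{k+1}-v_n^k\|^2,\qquad s_n=\sqrt{p_n+q_n}.$$

In this section, $C$ denotes constants that depend only on $K$. The next lemma splits the estimate of Chen and Loris [5] into a primal and a dual half.

**Lemma 3** *For all $u\in\operatorname{dom}f$ and $v\in\operatorname{dom}h^*$,*

$$\ell_n-\mathcal L(u,\tilde v_n)\le\frac{\nu_n}2\big(\|u_n-u\|^2-\|u_{n+1}-u\|^2-p_n+\epsilon q_n\big),\tag{4}$$

$$\mathcal L(\tilde u_n,v)-\ell_n\le\frac1{2\nu_n}\big(\|v_n-v\|^2-\|v_{n+1}-v\|^2\big)-\frac{\nu_n}2q_n,\tag{5}$$

$$\|\tilde u_n-u_n\|+\|u_{n+1}-u_n\|+\frac{\|\tilde v_n-v_n\|+\|v_{n+1}-v_n\|}{\nu_n}\le Cs_n.\tag{6}$$

*Proof* See Appendix A. □

Adding (4) and (5) at any saddle point shows that $\mathcal E_n=\|u_n-\hat u\|^2+\nu_n^{-2}\|v_n-\hat v\|^2$ satisfies

$$\mathcal E_{n+1}\le\max\{1,\nu_n/\nu_{n+1}\}^2\big(\mathcal E_n-(1-\epsilon)s_n^2\big).\tag{7}$$

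### 3.2 Convergence analysis

Inequality (7) cannot handle persistent oscillation. We will instead add (4) and (5) with unequal weights, so that $\ell_n$ no longer cancels. The following lemma controls what remains.

**Lemma 4** *For $n\ge1$ and $j\in\{n,n+1\}$,*

$$|\ell_n-\ell_{n-1}|\le C\max\{\nu_{n-1},\nu_n\}\,(s_{n-1}^2+s_n^2),\tag{8}$$

$$|\ell_n-F^*|\le Cs_n\big(\nu_n\|u_j-\hat u\|+\|v_j-\hat v\|+\nu_ns_n\big).\tag{9}$$

*Proof* By (4)–(6), for every $i$ and $j\in\{i,i+1\}$,

$$\ell_i-\mathcal L(u,\tilde v_i)\le C\nu_is_i(\|u_j-u\|+s_i),\qquad \mathcal L(\tilde u_i,v)-\ell_i\le Cs_i(\|v_j-v\|+\nu_is_i).\tag{10}$$

The choice $(u,v)=(\hat u,\hat v)$ gives (9).

Now let $\{i,i'\}=\{n-1,n\}$ and $j=n$. Apply the first inequality at index $i$ with $u=\tilde u_{i'}$, and the second at index $i'$ with $v=\tilde v_i$. In their sum the value $\mathcal L(\tilde u_{i'},\tilde v_i)$ cancels, and (6) gives
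$$\ell_i-\ell_{i'}\le C\nu_is_i(s_{i'}+s_i)+Cs_{i'}(\nu_is_i+\nu_{i'}s_{i'}).$$
Both orders of $i,i'$ are allowed, which proves (8). □

Our hypothesis compares $\nu_n$ with a reference sequence $\mu_n$ that may increase freely.

**Assumption 2** There are sequences $\mu_n>0$, $c_n$ and $\delta_n$ with $\sum(\log(\mu_n/\mu_{n+1}))_+<\infty$ and $\sum\delta_n^2<\infty$ such that, for all large $n$,

$$\frac{\nu_n^2}{\mu_n^2}=1+\nu_n(c_{n+1}-c_n)+\delta_n,\qquad |c_n|\max\{\nu_{n-1},\nu_n\}\le\chi .$$

**Remark 1** With $\mu_n=\nu_n$ and $c_n=\delta_n=0$, the assumption only asks that the decreases of $\log\nu_n$ be summable. With constant $\mu_n=\mu$ and $\delta_n=0$, it asks that the accumulated primal time $\sum1/\nu_j$ and dual time $\sum\nu_j/\mu^2$ stay synchronized to within a fraction of a step.

**Theorem 1** *There is $\chi>0$, depending only on $K$ and $\epsilon$, such that every sequence satisfying Assumption 2 and (2) is admissible.*

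The proof has three steps. We first correct the energy by a multiple of $\ell_{n-1}$. We then deduce a one-sided bound on the motion of $u_n$ in the time scale $\sum1/\nu_n$. Finally, this bound transfers optimality from well-chosen indices to all weak cluster points.

*Proof* We may assume $F^*=0$. Set
$$r_n=\nu_n^2/\mu_n^2,\qquad \alpha=(1-\epsilon)/4,\qquad \zeta_n=(\mu_n^2/\mu_{n+1}^2-1)_+ .$$
The sequence $\zeta_n$ is summable. After discarding finitely many iterations we have $|\delta_n|,\zeta_n\le\chi$, and hence $|r_n-1|\le3\chi\le1/2$.

(i) Let $y_n=W\tilde u_n-(v_{n+1}-v_n)/\nu_n$. The right-hand side of (5) is affine in $v$, with gradient $W\tilde u_n-y_n$. Move its linear part to the left and take the supremum over $v$. This shows that $y_n\in\operatorname{dom}h$, and that (5) at $v=\hat v$ remains true when $\mathcal L(\tilde u_n,\hat v)$ is replaced by
$$G_n=f(\tilde u_n)+h(y_n)+\langle W\tilde u_n-y_n,\hat v\rangle\ge\mathcal L(\tilde u_n,\hat v)\ge0 .$$

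For $u\in\operatorname{dom}F$, let $E_n(u)=\|u_n-u\|^2+\mu_n^{-2}\|v_n-\hat v\|^2$, and write $E_n=E_n(\hat u)$. Multiply (4) by $2/\nu_n$ and the strengthened (5) by $2r_n/\nu_n$, and add. We obtain

$$E_{n+1}(u)\le E_n(u)-(4\alpha-3\chi)s_n^2+\frac{2F(u)-G_n}{\nu_n}+\frac{2(r_n-1)}{\nu_n}\ell_n+C\zeta_n(E_n+s_n^2).$$

The last term accounts for replacing $\mu_n$ by $\mu_{n+1}$. Assumption 2 gives

$$\frac{r_n-1}{\nu_n}\ell_n=(c_{n+1}\ell_n-c_n\ell_{n-1})-c_n(\ell_n-\ell_{n-1})+\frac{\delta_n\ell_n}{\nu_n}.$$

By Lemma 4,

$$\begin{aligned}
|c_n(\ell_n-\ell_{n-1})|&\le C\chi(s_{n-1}^2+s_n^2),\\
|\delta_n\ell_n|/\nu_n&\le C|\delta_n|s_n(\sqrt{E_n}+s_n)\le(\alpha/4+C\chi)s_n^2+C\delta_n^2E_n/\alpha,\\
|c_n\ell_{n-1}|&\le C\chi(E_n+s_{n-1}^2).
\end{aligned}$$

Define
$$V_n(u)=E_n(u)-2c_n\ell_{n-1}+\alpha s_{n-1}^2 .$$
If $\chi$ is a sufficiently small multiple of $\alpha$, these estimates give $V_n(\hat u)\ge E_n/2$ and

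$$V_{n+1}(u)\le V_n(u)-\alpha s_n^2+\frac{2F(u)-G_n}{\nu_n}+\eta_nE_n,\tag{11}$$

where $\eta_n=C(\zeta_n+\delta_n^2/\alpha)$ is summable. Apply Lemma 2 with $u=\hat u$. It follows that $\{E_n\}$ is bounded and

$$\sum s_n^2<\infty,\qquad \sum G_n/\nu_n<\infty .$$

In particular, $\{u_n\}$ is bounded, $\tilde u_n-u_n\to0$ and $W\tilde u_n-y_n\to0$.

(ii) Let $u'\in S$. The sequence $V_n(u')$ is bounded below, so it converges by (11). Moreover,
$$V_n(u)-V_n(u')=2\langle u_n,u'-u\rangle+\|u\|^2-\|u'\|^2 .$$
Summing (11) therefore gives, for every $u\in\operatorname{dom}F$,

$$\langle u_m-u_n,u-u'\rangle\le F(u)\sum_{j=m}^{n-1}\frac1{\nu_j}+o(1)\qquad(m\to\infty),\tag{12}$$

uniformly in $n\ge m$.

(iii) Suppose $u_{m_i}\rightharpoonup\bar u$. Since $\tilde u_n\in\operatorname{dom}f$ and $y_n\in\operatorname{dom}h$, Assumption 1(ii) shows that $\bar u\in\overline{\operatorname{dom}F}$.

Put $t_i=1/i+(\sum_{j\ge m_i}G_j/\nu_j)^{1/2}$, so that $t_i\to0$. Let $n_i$ be the first index $n\ge m_i$ with $G_n\le t_i$. It exists by (2), and
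$$\sum_{j=m_i}^{n_i-1}\frac1{\nu_j}\le\frac1{t_i}\sum_{j\ge m_i}\frac{G_j}{\nu_j}\le t_i .$$
Along a subsequence, $u_{n_i}\rightharpoonup u'$. Since $G_{n_i}\to0$, weak lower semicontinuity gives $u'\in S$.

Now (12) yields $\langle\bar u-u',u-u'\rangle\le0$ for all $u\in\operatorname{dom}F$. Letting $u\to\bar u$ gives $\bar u=u'$. Thus every weak cluster point is a solution.

If $u',u''$ are two cluster points, then $V_n(u')-V_n(u'')$ converges. Hence $\langle u_n,u'-u''\rangle$ converges, and $u'=u''$. □

The theorem only involves the realized values of $\nu_n$. It therefore also applies when they are produced by an adaptive rule.

## 4 Necessary conditions

### 4.1 A model problem

Take $X=Y=\mathbb R$,$$f=0,\qquad h^*=0,\qquad W=\theta\in(0,\omega].$$
The unique solution is $0$. Write $z_n=(u_n,w_n)$ with $w_n=v_n/\nu_n$, and let $J(u,w)=(-w,u)$. The inner loop becomes $u^k=u_n-\theta w^k$ and $w^{k+1}=w^k+\theta u^k/K$. Hence

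$$z_{n+1}=\operatorname{diag}(1,\nu_n/\nu_{n+1})\,M_\theta z_n,\qquad M_\theta=I+\theta J+O(\theta^2),\tag{13}$$

where $M_\theta$ does not depend on the parameters. With a constant parameter the state rotates slowly, and a change of parameter rescales its second coordinate.

**Remark 2** Suppose that, for each $i\ge1$, some model problem started from a unit vector $z_0$ reaches $|u_n|\ge4^i$. Form the direct sum of these problems in $\ell^2$, and multiply the $i$th starting point by $2^{-i}$. The resulting problem satisfies Assumption 1 and has unbounded primal iterates.

A *cycle* with data $\theta>0$ and $\kappa\in[1,2]$ consists of $m=\lceil\pi/(2\theta)\rceil$ iterations with $\nu_n=1$, followed by $m$ iterations with $\nu_n=1/\kappa$. The parameter then returns to $1$.

**Lemma 5** *For each $B\ge1$ there are $B'\ge1$ and $\theta_0\in(0,1/(3B')]$ with the following property. Let $\theta\le\theta_0$, and suppose that along a cycle*
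$$z_{n+1}=\operatorname{diag}(1,\nu_n/\nu_{n+1})\big((I+\theta J)z_n+e_n\big),$$
*where $\|e_n\|\le B\theta^2\|z_0\|$ as long as the states have not left the ball of radius $3\|z_0\|$. Then they stay in this ball, and*

$$\|z_{2m}+\operatorname{diag}(\kappa,1/\kappa)z_0\|\le B'\theta\|z_0\|.\tag{14}$$

*If moreover $\kappa=1+3B'\theta$ and $|w_0|\le|u_0|$, then*

$$|w_{2m}|\le|u_{2m}|,\qquad |u_{2m}|\ge(1+\theta)|u_0|.\tag{15}$$

*Proof* The matrix $I+\theta J$ is the rotation by $\theta$ up to $O(\theta^2)$. By induction on the steps, each half of the cycle acts as $J$ up to an error $O(\theta)\|z_0\|$, and all states have norm at most $(2+O(\theta))\|z_0\|$. The identity
$$\operatorname{diag}(1,1/\kappa)\,J\operatorname{diag}(1,\kappa)\,J=-\operatorname{diag}(\kappa,1/\kappa)$$
gives (14). If $|w_0|\le|u_0|$, the error in (14) is at most $\frac32B'\theta|u_0|$. For $\kappa=1+3B'\theta$ this gives $|w_{2m}|\le(1+\frac32B'\theta)|u_0|\le|u_{2m}|$. □

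**Lemma 6** *Let $\tau_N=\sum_{n<N}1/\nu_n$ and $\sigma_N=\sum_{n<N}\nu_n$. Every admissible sequence satisfies (2) and $\sup_N\tau_N/\sigma_N<\infty$.*

*Proof* For $f(u)=u^2/2$, $h=0$ and $v_0=0$, we have $u_N=u_0\prod_{n<N}(1+1/\nu_n)^{-1}$. So (2) is necessary.

Next, for large $N$, take the model problem with $\theta=1/(2\sqrt{\tau_N\sigma_N})\le1/(2N)$, and start from $u_0=0$, $v_0=1$. Consider the first $N$ outer iterations. As long as the dual values lie in $[1/2,1]$, the primal values lie in $[-\theta\tau_N,0]$. The dual values then decrease by at most $\theta^2\tau_N\sigma_N=1/4$ in total, so they stay in $[1/2,1]$. Consequently,
$$|u_N|=\theta\sum_{n<N}\frac{\tilde v_n}{\nu_n}\ge\frac14\sqrt{\tau_N/\sigma_N}.$$
Remark 2 completes the proof. □

### 4.2 Exact criteria and sharp thresholds

A *holding* of a positive sequence $\{\xi_j\}$ is any sequence obtained by repeating each $\xi_j$ a finite, positive number of times. This describes schemes that update the parameter only occasionally.

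**Theorem 2**

*(i) A monotone sequence is admissible if and only if $\inf_n\nu_n>0$ and (2) holds.*

*(ii) For any positive sequence $\{\xi_j\}$, all holdings that satisfy (2) are admissible if and only if*

$$\prod_{j=0}^\infty\max\{1,\xi_j/\xi_{j+1}\}<\infty.\tag{16}$$

*If (16) fails, some such holding gives unbounded primal iterates on a problem in $\ell^2$.*

*Proof* Sufficiency in both items follows from Theorem 1 with $\mu_n=\nu_n$. Necessity in (i) follows from Lemma 6, since $\nu_n\to0$ implies $\tau_N/\sigma_N\to\infty$.

Suppose that (16) fails. We choose the holding times in stages. Before stage $i$, assume that they are fixed for $j<j_0$. Choose $j_1>j_0$ with
$$\Pi=\prod_{j=j_0}^{j_1-1}\max\{1,\xi_j/\xi_{j+1}\}>4^i .$$
Take the model problem with $\theta=\pi/(2m)$ and $z_0=(1,0)$, and let $m\to\infty$. In the limit, the iterations already fixed leave this state unchanged. Holding a value for $m$ or $2m$ iterations acts as $J$ or $-I$, respectively.

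For each $j_0\le j<j_1$, choose between these two holding times so that the limiting state ends on the second axis if $\xi_{j+1}<\xi_j$, and on the first axis otherwise. By (13), the change of parameter then multiplies its norm by $\max\{1,\xi_j/\xi_{j+1}\}$. Hold $\xi_{j_1}$ so that the state ends on the first axis.

At the end of the stage, $|u_n|\to\Pi$ as $m\to\infty$. Fix $m\ge\xi_{j_0}$ so large that $|u_n|\ge4^i$. Each stage then contributes at least $1$ to the series (2), and Remark 2 applies. □

When the holding times are prescribed too, (16) is no longer necessary. The next result shows how much oscillation is possible.

**Theorem 3**

*(i) There are $c,c'>0$, depending only on $K$ and $\epsilon$, such that every sequence of period $T$ with*
$$\max_n\nu_n\big/\min_n\nu_n\le1+c/T$$
*is admissible. For every large even $T$, this fails if $c$ is replaced by $c'$.*

*(ii) Every positive sequence with $\sum(\nu_n-1)^2<\infty$ is admissible. Conversely, let $\Delta_n>0$ be nonincreasing with $\sup_n\sqrt n\,\Delta_n=\infty$. Then some positive sequence with $|\nu_n-1|\le\Delta_n$ is not admissible.*

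*Proof* (i) Let $Q\le2$ be the ratio of the extreme values. Take $\mu_n=\mu=\sqrt{\sigma_T/\tau_T}$, which lies between those values, together with $\delta_n=0$ and
$$c_n=\sum_{j<n}\Big(\frac{\nu_j}{\mu^2}-\frac1{\nu_j}\Big).$$
This sequence has period $T$, and
$$|c_n|\max_j\nu_j\le TQ(Q^2-1)\le6T(Q-1).$$
So Theorem 1 applies with $c=\chi/6$.

For the converse, take the model problem with $\theta=\pi/T$ and $z_0=(1,0)$. Repeat the cycle with $\kappa=1+3B'\pi/T$. By (15), the iterates are unbounded.

(ii) The first claim is Theorem 1 with $\mu_n=1$, $c_n=0$ and $\delta_n=\nu_n^2-1$.

For the second we again work in stages. Suppose that the parameters are fixed before time $N'$, and set $\nu_{N'}=1$. If $\theta$ is small, the model problem started from $z_0=(1,0)$ has $|u_{N'}|\ge\max\{1/2,|w_{N'}|\}$.

Append $\lceil4(i+1)/\theta\rceil$ cycles with $\kappa=1+3B'\theta$. By (15), the primal iterate reaches size $4^i$. The stage ends before time $N'+A_i\theta^{-2}$, where $A_i$ is independent of $\theta$.

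It remains to choose $\theta$. Take a sufficiently large $N\ge2N'$ with $\sqrt N\Delta_N\ge3B'\sqrt{2A_i}$, and set $\theta=\sqrt{2A_i/N}$. The stage then ends before time $N$, and throughout it
$$|\nu_n-1|\le3B'\theta\le\Delta_N\le\Delta_n .$$
Remark 2 gives the claim. □

### 4.3 Divergence with one unknown

The example in Theorem 3(ii) uses infinitely many rotation speeds. A single nonlinear problem can also supply them, one for each size of the iterates.

**Theorem 4** *Let $X=\mathbb R$, $Y=\mathbb R^2$, $f=0$ and $Wu=(\omega u,0)$. There are a strictly convex $h\in C^\infty(\mathbb R^2)$ with minimizer $0$, a starting point, and a sequence $\nu_n\to1$ for which $\{u_n\}$ is unbounded.*

*Proof* In this proof, $v_{(1)}$ and $v_{(2)}$ are the coordinates of $v\in\mathbb R^2$. For a large constant $a$, define

$$\Lambda(r)=\log\log(a+r^2),\qquad H(\lambda)=\begin{pmatrix}\lambda^2&-\lambda\\-\lambda&1+\lambda^{-2}\end{pmatrix},\qquad g(v)=\tfrac12\langle H(\Lambda(\|v\|))v,v\rangle .$$

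For $\lambda\ge1$ we have $\det H(\lambda)=1$ and $\operatorname{tr}H(\lambda)\le3\lambda^2$. Hence $H(\lambda)\succeq I/(3\lambda^2)$. Also $H'(\lambda)=O(\lambda)$ and $H''(\lambda)=O(1)$.

The function $\lambda(v)=\Lambda(\|v\|)$ satisfies $\|v\|\|\nabla\lambda\|+\|v\|^2\|\nabla^2\lambda\|=O(e^{-\lambda})$, uniformly in $a$. Therefore

$$\nabla g(v)=H(\lambda)v+O(\lambda e^{-\lambda})\|v\|,\qquad \nabla^2g(v)=H(\lambda)+O(\lambda e^{-\lambda}).\tag{17}$$

Fix $a$ so large that $\nabla^2g\succ0$ everywhere. Since $g(v)/\|v\|\to\infty$, the conjugate $h=g^*$ is finite, smooth and strictly convex, with minimizer $0$.

*Freezing the scale.* Fix $B_0\ge1$, let $\rho$ be large, and from now on put $\lambda=\Lambda(\rho)$. We claim that
$$\nabla g(v)=H(\lambda)v+O(\rho/\lambda^2)\qquad\text{for }r=\|v\|\le B_0\rho .$$
If $r\le\sqrt\rho$, both $\nabla g(v)$ and $H(\lambda)v$ are $O(\lambda^2\sqrt\rho)$. Otherwise,
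$$e^{-\Lambda(r)}\le\frac1{\log\rho},\qquad|\Lambda(r)-\lambda|\le\frac{2|\log(r/\rho)|}{\log\rho}.$$
Since $r|\log(r/\rho)|=O(\rho)$, (17) bounds the difference by $O(\lambda\rho/\log\rho)$. Both bounds are $o(\rho/\lambda^2)$, which proves the claim.

For $s\in[1/(2K),1/K]$ we have $\det(I+sH(\lambda))=s\lambda^2+O(1)$. Since also $\|\operatorname{prox}_{sg}(x)\|\le\|x\|$, the claim gives

$$\operatorname{prox}_{sg}(x)=\begin{pmatrix}0&1/\lambda\\1/\lambda&1\end{pmatrix}x+O(\rho/\lambda^2)\qquad(\|x\|\le B_0\rho).\tag{18}$$

*One iteration.* Set $z_n=(u_n,w_n)$ with $w_n=v_{n,(2)}/\nu_n$. Suppose that

$$\nu_n\in[1/2,1],\qquad\|z_n\|\le5\rho,\qquad|v_{n,(1)}|\le6\rho/\lambda.\tag{19}$$

All proximal arguments in the inner loop have norm at most $B_0\rho$, for some $B_0$ depending only on $K$. By (18) and induction, for $1\le k\le K$,
$$v^k_{n,(1)}=\frac{v_{n,(2)}}\lambda+O(\rho/\lambda^2),\qquad v^k_{n,(2)}=v_{n,(2)}+\frac{k\,\nu_n\omega}{K\lambda}u_n+O(\rho/\lambda^2).$$
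Thus, with $\theta=\omega/\lambda$,

$$z_{n+1}=\operatorname{diag}(1,\nu_n/\nu_{n+1})\big((I+\theta J)z_n+O(\theta^2\rho)\big).\tag{20}$$

The last bound in (19) also persists at index $n+1$. All constants are independent of $\rho$.

*The parameters.* Start with a large $u_0$ and $v_0=0$. At the beginning of each cycle put
$$\rho=|u_n|,\qquad\theta=\omega/\Lambda(\rho),\qquad\kappa=1+3B'\theta .$$
If $|w_n|\le|u_n|$, then $3\|z_n\|\le5\rho$, so (20) allows us to apply Lemma 5. The inequality $|w_n|\le|u_n|$ holds again at the end of the cycle, and $\rho$ grows by a factor of at least $1+\omega/\Lambda(\rho)$. The last bound in (19) carries over to the next cycle, because $\rho/\Lambda(\rho)$ is increasing.

Hence $\rho\to\infty$. It follows that $\kappa\to1$ and $\nu_n\to1$. □

### 4.4 Extension to ADMM

Suppose that $W$ is bounded below, that is, $\inf_{\|u\|=1}\|Wu\|>0$. ADMM with penalty $\nu_n$ is the iteration

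$$\begin{aligned}
y_{n}&=\operatorname{prox}_{h/\nu_n}(Wu_n+v_n/\nu_n),\\
u_{n+1}&=\operatorname*{argmin}_u\ f(u)+\frac{\nu_n}2\|Wu-y_{n}+v_n/\nu_n\|^2,\\
v_{n+1}&=v_n+\nu_n(Wu_{n+1}-y_{n}).
\end{aligned}$$

For $W=I$ this is nonstationary Douglas–Rachford splitting.

**Theorem 5** *Theorems 1–4 hold for ADMM, with absolute constants and $\omega=1$, when admissibility refers to all problems satisfying Assumption 1 with $W$ bounded below.*

*Proof* Equip $X$ with the equivalent norm $\|Wu\|$, and define
$$\tilde u_n=u_{n+1},\qquad \tilde v_n=v_{n+1}-\nu_nW(u_{n+1}-u_n),\qquad \ell_n=\mathcal L(\tilde u_n,\tilde v_n).$$
Put $p_n=\|W(u_{n+1}-u_n)\|^2$ and $q_n=\|v_{n+1}-v_n\|^2/\nu_n^2$. The optimality conditions are $\tilde v_n\in\partial h(y_n)$ and $-W^*v_{n+1}\in\partial f(u_{n+1})$. They give

$$\begin{aligned}
\ell_n-\mathcal L(u,\tilde v_n)&\le\nu_n\langle W(u_n-u_{n+1}),W(u_{n+1}-u)\rangle,\\
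\mathcal L(\tilde u_n,v)-\ell_n&\le\nu_n^{-1}\langle v_{n+1}-v_n,v-v_{n+1}\rangle+\langle v_{n+1}-v_n,W(u_{n+1}-u_n)\rangle .
\end{aligned}$$

For $n\ge1$ the last term is nonpositive, by monotonicity of $\partial f$. Thus (4)–(6) hold with $\epsilon=0$. These are the only properties of the iteration used for Theorem 1.

For the counterexamples, let $f=0$, $Wu=(u,0)$ and $v_{0,(1)}=0$. Then
$$\tilde v_n=\operatorname{prox}_{\nu_nh^*}(\nu_nu_n,v_{n,(2)}),\qquad u_{n+1}=u_n-\tilde v_{n,(1)}/\nu_n,\qquad v_{n+1}=(0,\tilde v_{n,(2)}).$$
If $h^*$ is the indicator of the line $v_{(1)}=\theta v_{(2)}$, we obtain (13) with $M_\theta=(I+\theta J)/(1+\theta^2)$. This replaces the model problem, and its direct sums have isometric $W$.

The first example in Lemma 6 is unchanged, with $W=1$. The second argument applies after removing the scalar factor $(1+\theta^2)^{-N}\ge e^{-1/4}$. Finally, for $h^*=g$, formula (18) again gives (20). □

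## 5 Application to image deblurring

The regularizer in Theorem 4 is not Lipschitz, whereas Total Variation is. For Lipschitz regularizers in finite dimension, we can replace (3) by the local condition

$$\Gamma=\sup_{k\ge0}\ \limsup_{n\to\infty}\ \sum_{j=n}^{n+k}\Big|\log\frac{\nu_{j+1}}{\nu_j}\Big|<\infty.\tag{21}$$

It holds whenever $\nu_{n+1}/\nu_n\to1$. It also holds if the parameter changes by bounded factors at times whose gaps tend to infinity.

**Theorem 6** *Consider Algorithm 1 with parameters satisfying (21).*

*(i) Let $X,Y$ be finite-dimensional, $h$ Lipschitz and $F$ coercive. Suppose that $\inf\nu_n>0$ or that $f$ is strongly convex. Then $\operatorname{dist}(u_n,S)\to0$ provided that*

$$\sum_{n=0}^\infty\min\{\nu_n,1/\nu_n\}=\infty.\tag{22}$$

*(ii) If (22) fails, the conclusion fails for a scalar problem with strongly convex quadratic $f$ and Lipschitz $h$.*

We treat moderate parameters by compactness, large ones by a primal descent inequality, and small ones by its dual counterpart.

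*Proof* (i) Saddle points exist, and $\operatorname{dom}h^*$ is bounded. Let $S'$ be the dual solution set, and put $a_n=\operatorname{dist}(u_n,S)$ and $b_n=\operatorname{dist}(v_n,S')$. Below, $B$ denotes constants independent of $n$. By (21), the ratios $(\nu_{n+1}/\nu_n)^{\pm1}$ are bounded.

*Boundedness.* Add (4) at the projection of $u_n$ onto $S$ and (5) at some $v\in\partial h(W\tilde u_n)$. This gives
$$a_{n+1}^2\le a_n^2-\|\tilde u_n-u_n\|^2-\frac2{\nu_n}(F(\tilde u_n)-F^*)+\frac B{\nu_n^2}.$$
For $t>0$, let $\varphi(t)$ be the smaller of $t$ and $\inf\{F(u)-F^*:\operatorname{dist}(u,S)\ge t\}$. By coercivity, $\varphi(t)>0$, and $\varphi(t)\to\infty$ as $t\to\infty$. If $a_n\ge2t$, then $\|\tilde u_n-u_n\|\ge t$ or $\operatorname{dist}(\tilde u_n,S)\ge t$. Hence

$$a_{n+1}^2\le\max\big\{4t^2,\ a_n^2-\min\{t^2,2\varphi(t)/\nu_n\}\big\}+B/\nu_n^2.\tag{23}$$

If $\inf\nu_n>0$, a large $t$ in (23) shows that $\{u_n\}$ is bounded. If $f$ is $\gamma$-strongly convex, boundedness follows instead from the proximal contraction

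$$\|u_n^k-\hat u\|\le\frac{\nu_n\|u_n-\hat u\|+\omega\operatorname{dist}(v_n^k,S')}{\nu_n+\gamma}.\tag{24}$$

*Moderate parameters.* We claim that $a_{n_i}+b_{n_i}\to0$ whenever $n_i\to\infty$ and $\nu_{n_i}$ stays in a compact subset of $(0,\infty)$.

From any subsequence, extract a further one along which $(u_{n_i+j},v_{n_i+j},\nu_{n_i+j})$ converges for every integer $j\le0$. One iteration depends continuously on the state and the parameter. The limits therefore form a bounded trajectory of Algorithm 1, indexed by $j\le0$, along which $\log\nu_j$ has total variation at most $\Gamma$.

On this trajectory, (7) gives $\sum_{j\le0}s_j^2<\infty$. By (10) and lower semicontinuity, any cluster point as $j\to-\infty$ is a saddle point. Applying (7) at that saddle point gives
$$\mathcal E_0\le e^{2\Gamma}\liminf_{j\to-\infty}\mathcal E_j=0 .$$
This proves the claim.

*Large parameters.* Fix $t>0$. By (23), there is $\bar\nu\ge1$ such that
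$$a_{n+1}^2\le\max\{5t^2,\ a_n^2-\varphi(t)/\nu_n\}\qquad\text{whenever }\nu_n\ge\bar\nu .$$
If $\nu_n\ge\bar\nu$ for all large $n$, then (22) forces $a_n^2\le5t^2$ eventually.

Otherwise, each late run of indices with $\nu_n\ge\bar\nu$ begins at an index $n'$ with $\bar\nu\le\nu_{n'}\le B\bar\nu$. During that run, $a_n^2\le\max\{5t^2,a_{n'}^2\}$, and $a_{n'}\to0$ by the previous step. Since $t$ is arbitrary, $a_n\to0$ along every subsequence on which $\nu_n$ is bounded away from zero. This settles the case $\inf\nu_n>0$.

*Small parameters.* Let $f$ be strongly convex, and let $\Phi(v)=-\min_u\mathcal L(u,v)$ be the dual objective. It is lower semicontinuous with bounded domain, and the minimizers in its definition form a bounded set. Add (4) at the minimizer of $\mathcal L(\cdot,\tilde v_n)$ and (5) at the projection of $v_n$ onto $S'$. We obtain

$$b_{n+1}^2\le b_n^2-\frac{1-\epsilon}K\max_k\|v_n^k-v_n\|^2-2\nu_n(\Phi(\tilde v_n)-\min\Phi)+B\nu_n^2.\tag{25}$$

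The argument for large parameters now applies with $b_n,\Phi,\nu_n$ in place of $a_n,F,1/\nu_n$. It shows that $b_n\to0$ along every subsequence on which $\nu_n$ is bounded above.

If $\nu_{n_i}\to0$, then also $\nu_{n_i-1}\to0$. Applying (25) and then (24) at index $n_i-1$ gives $a_{n_i}\to0$. This proves (i).

(ii) Consecutive ratios are bounded, so failure of (22) implies $\sum1/\nu_n<\infty$ or $\sum\nu_n<\infty$. The first case is covered by the first example in Lemma 6.

In the second case take $W=\omega$, $h=|\cdot|$ and $f(u)=\gamma u^2/2$, with $\gamma=2\omega^2\sum\nu_n$. Start from $u_0=0$, $v_0=1$. Since
$$u_n^k=\frac{\nu_nu_n-\omega v_n^k}{\gamma+\nu_n},$$
we have $|u_n^k|\le\omega/\gamma$. The dual variable therefore moves by at most $1/2$ in total. Hence $\limsup u_n\le-\omega/(2\gamma)$, although $S=\{0\}$. □

For an injective blur, the floor used in [1] can thus be removed, provided that (21) holds and $\sum\nu_n=\infty$. A purely geometric decrease can fail. Some restriction on oscillation is needed even for Total Variation.

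**Proposition 1** *For every $\delta>0$ there are a coercive one-dimensional Total Variation deblurring problem, a starting point, and a periodic sequence in $[1-\delta,1]$ for which the primal iterates of Algorithm 1 are periodic and nonconstant.*

*Proof* On periodic signals of length $d$, let $A$ be convolution with the constant kernel $1/d$, and let $b=0$. Let $W$ be $\omega/2$ times the forward difference, and let $h=\|\cdot\|_1$. The problem is coercive and $S=\{0\}$.

Consider a pair of singular vectors of $W$ with singular value $\theta=\omega\sin(\pi/d)$. The primal vector has zero mean, so it lies in the kernel of $A$. For small states in the plane of this pair, both proximal maps act as the identity. The iteration is then given by (13).

Take $d$ large, and let $\mathcal M(\kappa)$ be the matrix of one cycle. By (7), $\|\mathcal M(1)\|\le1$, so $\det(I+\mathcal M(1))\ge0$.

For $\kappa=1+3B'\theta$, estimate (14) places $I+\mathcal M(\kappa)$ within $B'\theta$ of $\operatorname{diag}(1-\kappa,1-1/\kappa)$. This diagonal matrix has negative determinant, and its singular values are at least $\frac32B'\theta$. Hence $\det(I+\mathcal M(\kappa))<0$.

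For some intermediate $\kappa$, the matrix $\mathcal M(\kappa)$ therefore has the eigenvalue $-1$. Repeat this cycle from a small eigenvector. Then $z_{n+2m}=-z_n$, and (13) shows that $u_0$ and $u_1$ cannot both vanish. Finally, $\kappa\to1$ as $d\to\infty$. □

## 6 Conclusions and future work

We have characterized the admissible parameters of the nested iterated Tikhonov method and of ADMM in two settings: monotone sequences, and sequences with arbitrary holding times. In both, growth is limited only by (2), while the decreases of $\log\nu_n$ must be summable. We have also found the sharp orders for periodic and for decaying oscillations. In finite dimension, with a Lipschitz regularizer, a strongly convex data term and parameters satisfying (21), the criterion for the nested method becomes the symmetric condition (22).

We have not characterized admissibility for an arbitrary prescribed sequence, and we do not claim that Assumption 2 is necessary. The best constant in Theorem 3(i) is open, as is the borderline decay $n^{-1/2}$ in Theorem 3(ii). The necessity of the floor and of (16) in Theorem 2 is proved with infinite-dimensional problems. Extrapolation and backtracking are not covered by our analysis.

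## Appendix A Proof of Lemma 3

Omit the index $n$ from the inner iterates and from $\nu_n$. The point $u^k$ minimizes the $\nu$-strongly convex function
$$\psi_k(u)=f(u)+\langle Wu,v^k\rangle+\frac\nu2\|u-u_n\|^2 .$$
By Lemma 1 and Young's inequality,

$$\begin{aligned}
\psi_{k+1}(u^k)-\psi_{k+1}(u^{k+1})&\le-\frac\nu2\|u^k-u^{k+1}\|^2+\langle W(u^k-u^{k+1}),v^{k+1}-v^k\rangle\\
&\le\frac{\epsilon K}{2\nu}\|v^{k+1}-v^k\|^2 .
\end{aligned}$$

Applying Lemma 1 to $\psi_{k+1}$ now gives

$$\mathcal L(u^k,v^{k+1})-\mathcal L(u,v^{k+1})\le\frac\nu2\big(\|u_n-u\|^2-\|u^{k+1}-u\|^2-\|u^k-u_n\|^2\big)+\frac{\epsilon K}{2\nu}\|v^{k+1}-v^k\|^2 .$$

Average over $k=0,\dots,K-1$. Concavity of $\mathcal L(u,\cdot)$ and convexity of the squared norm yield (4).

Lemma 1 applied to the dual step gives

$$\mathcal L(u^k,v)-\mathcal L(u^k,v^{k+1})\le\frac K{2\nu}\big(\|v^k-v\|^2-\|v^{k+1}-v\|^2-\|v^{k+1}-v^k\|^2\big).$$

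Averaging and using the convexity of $\mathcal L(\cdot,v)$ yields (5).

Finally, $\|\tilde u_n-u_n\|^2\le p_n$ and $\|v^k-v_n\|^2\le K\nu^2q_n$. Since proximal maps are nonexpansive,
$$\|u_{n+1}-\tilde u_n\|=\frac{\|u^K-u^0\|}K\le\frac{\omega\|v^K-v^0\|}{K\nu}\le\sqrt{\epsilon q_n}.$$
These bounds give (6). □

## References

1. Aleotti, S., Bonettini, S., Donatelli, M., Prato, M., Rebegoldi, S.: A nested primal–dual iterated Tikhonov method for regularized convex optimization. Comput. Optim. Appl. **91**, 357–395 (2025)
2. Brill, M., Schock, E.: Iterative solution of ill-posed problems: a survey. In: Model Optimization in Exploration Geophysics. Vieweg, Braunschweig (1987)
3. Hanke, M., Groetsch, C.W.: Nonstationary iterated Tikhonov regularization. J. Optim. Theory Appl. **98**, 37–53 (1998)
4. Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. Israel J. Math. **29**, 329–345 (1978)
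5. Chen, J., Loris, I.: On starting and stopping criteria for nested primal-dual iterations. Numer. Algorithms **82**, 605–621 (2019)
6. Bonettini, S., Prato, M., Rebegoldi, S.: A nested primal–dual FISTA-like scheme for composite convex optimization problems. Comput. Optim. Appl. **84**, 85–123 (2023)
7. He, B.S., Yang, H., Wang, S.L.: Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. J. Optim. Theory Appl. **106**, 337–356 (2000)
8. Lorenz, D.A., Tran-Dinh, Q.: Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. Comput. Optim. Appl. **74**, 67–92 (2019)
9. Atenas, F., Bauschke, H.H., Dao, M.N., Tam, M.K.: Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. Preprint (2025)
10. Combettes, P.L., Vũ, B.C.: Variable metric quasi-Fejér monotonicity. Nonlinear Anal. **78**, 17–31 (2013)
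11. Lin, Z., Chen, M., Ma, Y.: The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055 (2010)
12. Lin, Z., Liu, R., Li, H.: Linearized alternating direction method with parallel splitting and adaptive penalty for separable convex programs in machine learning. Mach. Learn. **99**, 287–325 (2015)
13. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
14. Bonettini, S., Ruggiero, V.: On the convergence of primal–dual hybrid gradient algorithms for total variation image restoration. J. Math. Imaging Vis. **44**, 236–253 (2012)
15. Han, D., He, B.: A new accuracy criterion for approximate proximal point algorithms. J. Math. Anal. Appl. **263**, 343–354 (2001)
16. Bauschke, H.H., Bello Cruz, J.Y., Nghia, T.T.A., Phan, H.M., Wang, X.: The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. J. Approx. Theory **185**, 63–79 (2014)
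17. Magnus, W., Winkler, S.: Hill's Equation. Interscience, New York (1966)
18. Santamaria, M.: Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137 (2026)
19. Atenas, F., Briceño-Arias, L., Guerrero, P., Roldán, F.: Primal-dual line search for splitting algorithms beyond Lipschitz continuity. arXiv:2611.37894 (2026)
20. Polyak, B.T.: Introduction to Optimization. Optimization Software, New York (1987)
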